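# Optimal Rates for Time-Delay Persistence and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the topological features of a time-delay embedding can be recovered from $N$ samples of a Lipschitz signal in independent Gaussian noise of fixed variance. We find, up to constants, the minimax risk for the Rips persistence diagram and its first landscape. The result covers every homological degree $k\ge1$, every embedding dimension $m\ge2$, every delay for which the window covers at most a fixed proper fraction of the record, and every bound $K\ge1$ on the Lipschitz constant of the featurization. If windows are scaled by $m^{-1/2}$, their length is comparable to $N$, and $m\ge N^{2/5}$, the risk is of order
$$(\log N)^{1/5}N^{-2/5}+(K^2N)^{-1/3}.$$
The embedded curve itself cannot be estimated in Hausdorff distance faster than $N^{-1/3}$. In this regime its persistent homology is therefore polynomially easier to estimate than the curve, but only by featurizations whose stability constant diverges.

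*Keywords:* time-delay embedding, persistence landscapes, minimax lower bounds, stability, noisy time series

## 1 Introduction

A common way to extract features from a time series is to cut it into sliding windows, regard the windows as points in a Euclidean space, and compute the persistent homology of the resulting cloud [19]. Observed series are noisy, and the noise enters every coordinate of every window. Two principles usually guide the treatment of this noise. The cloud should be denoised before its topology is computed, and the features should be stable, so that a small change in the data causes a small change in the output.

Kim, Kim and Rinaldo [17] proposed a featurization in this spirit. They project the windows on their leading principal components, build the Rips filtration, and report landscapes or silhouettes. For a Lipschitz signal whose windows lie in a subspace, they bound the distance between the computed diagram and that of the clean signal. After division by the natural scale $\sqrt m$, their bound is at least the supremum norm of the noise. For random noise it does not tend to zero as more samples are taken.

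We ask for the best guarantee that any featurization can have for Lipschitz signals in Gaussian noise. The answer shows that both principles have a cost. With long windows and many delays, the optimal error is $N^{-2/5}$ up to a logarithm. An analysis that first recovers the clean curve cannot go below $N^{-1/3}$. Neither can a featurization with a bounded stability constant, however it is analyzed.

**Related Work.** Minimax rates for persistence diagrams are known for sublevel sets of Hölder regression functions [4] and for supports of sampled measures [9]. In these problems one obtains the rate by estimating the function or the support and applying a stability theorem. Henneuse [14] argued for going beyond this scheme, and showed that the Hölder rate remains attainable for certain discontinuous signals. We know of no earlier minimax rate for diagrams of delay embeddings. The damage that high-dimensional noise does to Rips diagrams is studied in [11, 15]. Its source is an almost constant shift of the squared distances [12].

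Several of our ideas come from nonparametric statistics. The exponent $2/5$ is that of detecting a Lipschitz signal in $L^2$ and of estimating its $L^2$ norm [16, 18]. Priors with random signs, and priors with a bump at a random position, are standard in signal detection [16]. Removing the bias of a quadratic functional by splitting the sample is also classical [2]. Chakraborty, Luo and Barber [5] study minimax estimation under stability with respect to replacing one observation, and prove lower bounds by coupling. We use the same principle for a different notion of stability. Our coupling is an elementary instance of the fact that matching moments brings Gaussian mixtures close in transport distance [10]. On the topological side, we use the tori traced by several frequencies [13] and the cross-polytopes spanned by regular polygons [6].

**Contributions.** For Lipschitz signals in Gaussian noise, we obtain the following. (1) We show that the embedded curve cannot be recovered faster than $N^{-1/3}$. (2) We give a featurization that estimates distances between windows directly and has an adjustable stability constant. (3) We prove a matching lower bound, logarithms included, in every positive degree. Its main construction hides one exact recurrence at an unknown lag in a random signal. (4) We determine the order of the smallest stability constant compatible with each attainable accuracy.

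## 2 Topological Data Analysis

Throughout, homology has coefficients in a fixed field, and $k\ge1$ is a fixed degree.

### 2.1 Rips complexes and diagrams

**Definition 1.** Let $\delta\ge0$ be a symmetric function on $\mathcal X\times\mathcal X$ that vanishes on the diagonal. For $a>0$, the *Rips complex* $R_{\mathcal X}(a)$ consists of the finite subsets of $\mathcal X$ on which $\delta<2a$.

We do not require the triangle inequality. If $\mathcal X$ is finite, or is a compact subset of a Euclidean space, this filtration has a $k$-th persistence diagram. We write $d_B$ for the bottleneck distance and $d_H$ for the Hausdorff distance. We use three known facts.

**(F1)** The diagrams of compact sets $\mathbb X,\mathbb Y\subset\mathbb R^m$ are within bottleneck distance $d_H(\mathbb X,\mathbb Y)$. If two functions $\delta,\delta'$ on one finite set differ by at most $2\varepsilon$, their diagrams are within $\varepsilon$ [7, 8].

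**(F2)** Let $a<a'$. If $H_k(R(a))\to H_k(R(a'))$ is nonzero, the diagram has a point with birth at most $a$ and death at least $a'$. If the map is zero, no point has birth below $a$ and death above $a'$ [7].

**(F3)** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $J$ be an interval, and give $M=\mathbb T^{k-1}\times J$ the maximum of the coordinate distances, denoted $\mathrm{dist}$. All Rips complexes of $J$ are contractible. For $a\le1/4$, the complex $R_M(a)$ is homotopy equivalent to $\mathbb T^{k-1}$, so its $k$-th homology vanishes [1, Theorem 7.4 and Proposition 10.2].

### 2.2 Landscapes

The first landscape of a diagram $D$ is
$$\lambda(a)=\sup_{(b,d)\in D}\big(\min\{a-b,\ d-a\}\big)_+ ,$$
with $\lambda=0$ if $D$ is empty. It satisfies $\|\lambda-\lambda'\|_\infty\le d_B(D,D')$ [3]. We therefore prove upper bounds for diagrams and lower bounds for landscapes.

## 3 The limits of denoising

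We measure time in sampling steps. Let $\mathcal F$ be the class of functions $f:[0,N]\to\mathbb R$ with Lipschitz constant $1/N$. An $L$-Lipschitz signal on $[0,T]$ belongs to $\mathcal F$ after rescaling time and dividing by $LT$. We observe
$$x_j=f(j)+\sigma z_j,\qquad j=0,\dots,N,$$
where $\sigma>0$ is fixed and the $z_j$ are independent standard normal variables.

Fix $\beta\in(0,1)$. Let $m\ge2$ and $\tau\ge1$ be integers, possibly depending on $N$, with $(m-1)\tau\le\beta N$. Put $I=[0,N-(m-1)\tau]$ and
$$\gamma_f(t)=m^{-1/2}\big(f(t),f(t+\tau),\dots,f(t+(m-1)\tau)\big),\qquad \mathbb X_f=\gamma_f(I).$$
Our targets are the $k$-th diagram $D_f$ of $\mathbb X_f$ and its first landscape $\lambda_f$. These are the targets of [17], divided by $\sqrt m$. Degree zero is trivial because $\mathbb X_f$ is connected.

Constants $c,C,\dots$ are positive and depend only on $(k,\sigma,\beta)$. All statements hold for $N$ larger than such a constant.

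**Proposition 3.1.** *Every estimator $\widehat{\mathbb X}$ whose values are compact subsets of $\mathbb R^m$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\,d_H(\widehat{\mathbb X},\mathbb X_f)\ge cN^{-1/3}.$$

The proof is in Appendix A. The argument of [17] bounds the Hausdorff distance from the projected cloud to the clean curve and then applies (F1). On $\mathcal F$, no argument of this form can give a rate better than $N^{-1/3}$, whichever denoiser replaces PCA.

## 4 Methodology

### 4.1 Estimating distances between windows

A Rips filtration depends only on distances, and a squared distance between windows is an average over many coordinates. Once its bias is removed, the errors in these coordinates partly cancel.

After smoothing over $h$ time steps, the effective number of coordinates is
$$m_h=\min\{m,\ m\tau/h\}.$$
Indeed, for every real $h>0$ and every $t$,
$$\text{an interval of length }2h\text{ contains at most }1+2h/\tau\le 3m/m_h\text{ of the points }t+j\tau.\tag{1}$$

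We smooth the even samples and the odd samples separately. The inner product of the two resulting window differences has no bias from the noise. A cap and a floor then control the sensitivity of its square root.

### 4.2 Algorithm

**Algorithm 1.** *Input:* the series $x$, integers $m,\tau,h$, a floor $r>0$ and a cap $V\ge0$.

1. Cover $I\cap\mathbb Z$ by at most $N/h$ blocks $B\subset I$, each made of $2h$ consecutive integers.
2. For each block $B$ and parity $p\in\{0,1\}$, form $Y^p_B\in\mathbb R^m$ with coordinates
$$Y_B^p(j)=\frac1{h\sqrt m}\sum_{t\in B:\ t+j\tau\equiv p\ (\mathrm{mod}\ 2)}x_{t+j\tau},\qquad 0\le j<m.$$
3. For $B\ne B'$, put $\Delta^p=Y^p_B-Y^p_{B'}$ and $v_\pm=\frac12\|\Delta^0\pm\Delta^1\|$, and set
$$\hat\delta(B,B')=\Big[\big(v_+^2-\min\{v_-,V\}^2\big)_++r^2\Big]^{1/2}.$$

*Output:* the $k$-th Rips diagram of the set of blocks under $\hat\delta$, and its landscape.

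**Remark 1.** When $v_-\le V$, the inner bracket equals $\langle\Delta^0,\Delta^1\rangle$. When $V=0$, the algorithm is ordinary smoothing, apart from the floor.

## 5 Stability and Risk Analysis

We measure a perturbation of the data by the largest displacement of a window:
$$\|x\|_{\rm win}=\max_{t\in I\cap\mathbb Z}\Big(\frac1m\sum_{j=0}^{m-1}x_{t+j\tau}^2\Big)^{1/2}.$$

**Definition 2.** A diagram estimator $\hat D$ is *$K$-stable* if $d_B(\hat D(x),\hat D(x'))\le K\|x-x'\|_{\rm win}$ for all $x,x'$. For a landscape estimator, replace $d_B$ by the supremum distance. The value $K=\infty$ means no constraint.

For example, the Rips diagram of the raw windows is $1$-stable, and it remains so after averaging consecutive windows.

Write $\Lambda=\log N$, and let $w=m\tau/N$ be the relative window length. For $K\in[1,\infty]$ define
$$r=\max\Big\{\Big(\frac{\Lambda}{mN}\Big)^{\frac13},\ \Big(\frac{\Lambda}{wN}\Big)^{\frac12},\ \Big(\frac{\Lambda}{mN^2}\Big)^{\frac16},\ \Big(\frac{\Lambda}{wN^2}\Big)^{\frac15},\ \Big(\frac1{K^2N}\Big)^{\frac13}\Big\},\qquad r_*=\min\{w,r\}.\tag{2}$$

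**Proposition 5.1.** *There is a $K$-stable estimator with $\sup_{f\in\mathcal F}\mathbb E\,d_B(\hat D,D_f)\le Cr_*$. It is either the empty diagram or Algorithm 1 with suitable parameters.*

**Proposition 5.2.** *Every $K$-stable landscape estimator satisfies $\sup_{f\in\mathcal F}\mathbb E\|\hat\lambda-\lambda_f\|_\infty\ge cr_*$. The same bound holds for every estimator that is $(K/\sqrt\Lambda)$-Lipschitz with respect to the supremum norm on the data.*

Together these give our main result.

**Theorem 3.** *In the model of Section 3, uniformly over $m\ge2$ and $\tau\ge1$ with $(m-1)\tau\le\beta N$, and over $K\in[1,\infty]$,*
$$\inf_{\hat D\ K\text{-stable}}\ \sup_{f\in\mathcal F}\mathbb E\,d_B(\hat D,D_f)\ \asymp\ \inf_{\hat\lambda\ K\text{-stable}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat\lambda-\lambda_f\|_\infty\ \asymp\ r_* .$$

**Corollary 5.1.** *Suppose also that $w\ge w_0>0$ and $m\ge N^{2/5}$. With constants that may depend on $w_0$, both risks are of order*
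$$(\log N)^{1/5}N^{-2/5}+(K^2N)^{-1/3}.$$
*The unconstrained rate is attainable if and only if $K\gtrsim N^{1/10}(\log N)^{-3/10}$. An estimator with a bounded Lipschitz constant for the supremum norm has risk $\gtrsim(N\log N)^{-1/3}$.*

The propositions are proved in Appendix C, using the examples of Appendix B. Each part of (2) has a distinct cause.

- The first two terms come from a pattern that creates a hole and is too weak to be found at an unknown position.
- The next two come from a signal that may repeat one of its windows at an unknown lag. The repetition closes a cycle, and the data cannot reveal whether it occurs.
- The fifth is the price of stability. A weak random signal changes the topology to first order in its amplitude, but moves the law of the data only to second order.
- The minimum with $w$ reflects that short windows lie near a line.

For $w\asymp1$ and $K=\infty$, the dependence on the embedding dimension is as follows.

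| Embedding dimension | Minimax risk |
|---|---|
| $2\le m\le\Lambda$ | $(\Lambda/m)^{1/3}N^{-1/3}$ |
| $\Lambda\le m\le N^{2/5}\Lambda^{-1/5}$ | $(\Lambda/m)^{1/6}N^{-1/3}$ |
| $m\ge N^{2/5}\Lambda^{-1/5}$ | $\Lambda^{1/5}N^{-2/5}$ |

**Remark 2.** Theorem 3 does not assume, as [17] does, that the clean windows lie in an $l$-dimensional subspace. In the setting of Corollary 5.1, this assumption does not improve the rate when $l\ge CN^{2/5}$, which allows $l\ll m$. This is shown in Appendix C.3. We make no claim for smaller $l$.

## 6 Conclusion

For Lipschitz signals in Gaussian noise, the optimal error in recovering the persistent homology of a delay embedding has order $r_*$. With long windows and many delays this is polynomially smaller than the error in recovering the curve, and attaining it requires a polynomially large stability constant.

We have not determined the risk of the PCA algorithm of [17] itself. It can be discontinuous where eigenvalues cross, so only the unconstrained lower bound applies to it directly. Silhouettes and smoother signal classes are also not treated here.

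## References

[1] M. Adamaszek and H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.* 290, 2017.

[2] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.

[3] P. Bubenik. Statistical topological data analysis using persistence landscapes. *J. Mach. Learn. Res.* 16, 2015.

[4] P. Bubenik, G. Carlsson, P. Kim and Z.-M. Luo. Statistical topology via Morse theory, persistence and nonparametric estimation. *Contemp. Math.* 516, 2010.

[5] A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

[6] E. Chambers, V. de Silva, J. Erickson and R. Ghrist. Vietoris–Rips complexes of planar point sets. *Discrete Comput. Geom.* 44, 2010.

[7] F. Chazal, V. de Silva, M. Glisse and S. Oudot. *The Structure and Stability of Persistence Modules.* Springer, 2016.

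[8] F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173, 2014.

[9] F. Chazal, M. Glisse, C. Labruère and B. Michel. Optimal rates of convergence for persistence diagrams in topological data analysis. arXiv:1305.6239.

[10] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Anal.* 56, 2022.

[11] S. Damrich, P. Berens and D. Kobak. Persistent homology for high-dimensional data based on spectral methods. arXiv:2311.03087.

[12] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.* 38, 2010.

[13] H. Gakhar and J. Perea. Sliding window persistence of quasiperiodic functions. arXiv:2103.04540.

[14] H. Henneuse. Persistence diagram estimation of multivariate piecewise Hölder-continuous signals, arXiv:2403.19396; and Persistence diagram estimation: beyond plug-in approaches, arXiv:2405.18005.

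[15] Y. Hiraoka, Y. Imoto, S. Kanazawa and E. Liu. Curse of dimensionality on persistence diagrams. arXiv:2404.18194.

[16] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[17] K. Kim, J. Kim and A. Rinaldo. Time series featurization via topological data analysis. arXiv:1812.02987.

[18] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[19] J. Perea and J. Harer. Sliding windows and persistence: an application of topological methods to signal analysis. *Found. Comput. Math.* 15, 2015.

[20] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

# APPENDIX

Throughout, $\varphi(s)=(1-|s|)_+$. Note that $\sum_{i\in\mathbb Z}\varphi(s-i)=1$ and $\sum_{i\in\mathbb Z}i\,\varphi(s-i)=s$. We call an index $i$ *active at $s$* if $|s-i|<1$.

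## A Proof of Section 3

**Proof of Proposition 3.1.** Let $h=N^{2/3}$ and $\rho=\kappa N^{-1/3}$, where $\kappa\le1/4$ is a small constant. Consider the finite family
$$f(t)=\frac t{2N}+\rho\sum_i\xi_i\,\varphi(t/h-i),\qquad \xi_i\in\{\pm1\}.$$
Its members belong to $\mathcal F$ and are nondecreasing, so $\gamma_f(0)$ is the coordinatewise minimum of $\mathbb X_f$. For two members $f,f'$, the positive part of $\gamma_{f'}(0)-\gamma_f(0)$ therefore has norm at most the distance from $\gamma_f(0)$ to $\mathbb X_{f'}$. By symmetry,
$$\|\gamma_f(0)-\gamma_{f'}(0)\|\le2\,d_H(\mathbb X_f,\mathbb X_{f'}).$$
Let $\hat f$ minimize $d_H(\widehat{\mathbb X},\mathbb X_{\hat f})$ over the family. Then
$$\frac1m\sum_{j=0}^{m-1}|\hat f(j\tau)-f(j\tau)|\le\|\gamma_{\hat f}(0)-\gamma_f(0)\|\le4\,d_H(\widehat{\mathbb X},\mathbb X_f).$$

Give the signs the uniform prior, and fix $j$. Flipping the sign whose index is nearest to $j\tau/h$ changes $f(j\tau)$ by at least $\rho$. It changes the law of the data by at most $\rho\sqrt{2h+1}/\sigma\le1/2$ in total variation, if $\kappa$ is small. Pairing the sign vectors by this flip gives $\mathbb E|\hat f(j\tau)-f(j\tau)|\ge\rho/4$. Hence the Bayes risk in Hausdorff distance is at least $\rho/16$. ∎

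## B Examples in which a weak signal creates a hole

In this section we use rescaled time. The record is $[0,n]$, where $n$ is large, and the delay is a real number $\alpha>0$ with $(m-1)\alpha\le\beta n$. We put
$$S=n-(m-1)\alpha,\qquad \bar m=m\min\{1,\alpha\},\qquad \gamma_g(s)=m^{-1/2}\big(g(s+j\alpha)\big)_{0\le j<m},$$
and assume $\bar m\ge1$. As in (1), an interval of length $2$ contains at most $3m/\bar m$ of the points $s+j\alpha$.

### B.1 A criterion for the presence or absence of a hole

**Lemma B.1.** *Given $L,c_1>0$, there are numbers $0<b<d/2$, depending only on $k,L,c_1$, with the following property. Let $J$ be a compact interval, let $M=\mathbb T^{k-1}\times J$, and let $\Psi:M\to\mathbb R^m$ be $L$-Lipschitz. Let $\lambda$ be the landscape of $\Psi(M)$. Call $p\in M$ separated if*
$$\|\Psi(p)-\Psi(p')\|\ge c_1\min\{1,\mathrm{dist}(p,p')\}-b\quad\text{for all }p'\in M.\tag{3}$$

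*(i) If every point is separated, then $\lambda(d/2)\le d/2-b$.*

*(ii) Suppose that $[s_0-1,s_0+1]\subset[s_-,s_+]\subset J$, that $\Psi(\cdot,s_-)=\Psi(\cdot,s_+)$, and that every point $(\theta,s)$ with $|s-s_0|\le1$ is separated. Then $\lambda(d/2)\ge d/2$.*

**Proof.** Fix a Lipschitz map from $[-1,1]^k$ to the unit sphere of $\mathbb R^{k+1}$ that is constant on the boundary and has degree one. Choose $\varepsilon_1\in(0,1)$ so that $\varepsilon_1$ times its Lipschitz constant is at most $1/2$. Put
$$d=c_1\varepsilon_1/4,\qquad\varepsilon=\min\{1/4,\ d/(2L)\},\qquad b=\min\{c_1\varepsilon/2,\ d/4\}.$$
Write $\mathbb Y=\Psi(M)$, and choose any right inverse $\iota:\mathbb Y\to M$ of $\Psi$.

(i) If $\|y-y'\|<2b$, then (3) gives $\mathrm{dist}(\iota y,\iota y')<2\varepsilon$. Thus $\iota$ and $\Psi$ induce simplicial maps
$$R_{\mathbb Y}(b)\to R_M(\varepsilon)\to R_{\mathbb Y}(d/2),$$
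whose composition is the inclusion. By (F3) it is zero on $H_k$. By (F2), every point of the diagram has birth at least $b$ or death at most $d/2$. The claim follows.

(ii) Let $U$ be the cube of radius $1$ about $(0,s_0)$ in $M$. Place the map chosen above on $U$, and extend it by its boundary value to a map $\Gamma$ on $M$. We claim that
$$\|\Psi(p)-\Psi(p')\|<2d\quad\Longrightarrow\quad\|\Gamma(p)-\Gamma(p')\|\le1/2.\tag{4}$$
If neither point lies in $U$, the two values of $\Gamma$ agree. Otherwise (3) gives $\mathrm{dist}(p,p')<\varepsilon_1$, and (4) follows.

Extend $\Gamma\circ\iota$ affinely over the simplices of $R_{\mathbb Y}(d)$, and call the extension $G$. By (4), $G$ takes values in $\mathbb R^{k+1}\setminus\{0\}$.

Glue the two ends of $\mathbb T^{k-1}\times[s_-,s_+]$ to obtain a $k$-torus $Z$. Both $\Psi$ and $\Gamma$ descend to $Z$, and $\Gamma$ has degree $\pm1$ there. Given $a\in(0,d)$, triangulate $Z$ so finely that the image of each simplex under $\Psi$ has diameter less than $2a$. The values of $\Psi$ on the vertices define a simplicial map $\psi:Z\to R_{\mathbb Y}(a)$. By (4), $\|G\circ\psi-\Gamma\|\le1/2$ on $Z$, so these two maps are homotopic in $\mathbb R^{k+1}\setminus\{0\}$. Therefore $\psi_*[Z]$ is still nonzero in $H_k(R_{\mathbb Y}(d))$. Apply (F2) and let $a\to0$. ∎

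### B.2 Random signals with and without a recurrence

For $\theta\in\mathbb T^{k-1}$ let
$$e(\theta)=(1,\cos\theta_1,\sin\theta_1,\dots,\cos\theta_{k-1},\sin\theta_{k-1})\in\mathbb R^{2k-1},$$
so that $\|e(\theta)\|^2=k$. Let $\omega=(Q,Q^2,\dots,Q^{k-1})$, where $Q$ is a large integer constant. For coefficients $\xi_i\in\mathbb R^{2k-1}$, indexed by the integers of $[-4,n+4]$, put
$$g_\xi(s)=\sum_i\varphi(s-i)\,\langle\xi_i,e(s\omega)\rangle .$$
When $k=1$ this is the linear interpolation of the $\xi_i$. If all entries of $\xi$ lie in $[-1,1]$, the supremum and the Lipschitz constant of $g_\xi$ are at most $C$.

Define
$$A=\{i\in\mathbb Z:\ |i-j\alpha|\le4\text{ for some }0\le j<m\},$$
so that $|A|\le C\bar m$. Let $q=4/(1-\beta)$, and let $\mathcal U$ be the set of integers in $[S/2,\ (1+\frac1{2q})S/2]$. We use three kinds of laws for $\xi$.

- Under $\Xi_0$, all entries are independent uniform signs.
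- For $u\in\mathcal U$, the law $\Xi_u$ is $\Xi_0$ conditioned on $\xi_{i+u}=\xi_i$ for all $i\in A$.
- Under $\Xi_{\rm loc}$, the entries with $i\in A$ are independent uniform signs, and the others are zero.

The *$u$-classes* are the connected components of the graph on the indices with edges $\{i,i+u\}$, $i\in A$. Each is a progression of step $u$ with at most $q$ elements. Under $\Xi_u$, each class carries one independent uniform sign vector.

**Lemma B.2.** *There are constants $Q,m_0,C_0\ge1$ and $0<b<d/2$ with the following properties.*

*(i) Suppose that $\bar m\ge C_0\log n$, and let $\lambda$ be the landscape of $\gamma_{g_\xi}([0,S])$. Under $\Xi_0$ we have $\lambda(d/2)\le d/2-3b/4$ with probability at least $0.9$. Under each $\Xi_u$ we have $\lambda(d/2)\ge d/2-b/4$ with probability at least $0.9$.*

*(ii) Suppose that $\bar m\ge m_0$. There is a $\xi$ in the support of $\Xi_{\rm loc}$ such that, for every compact interval $J\supset[-C\bar m,C\bar m]$, the landscape of $\gamma_{g_\xi}(J)$ is at least $d/2-b/4$ at $d/2$.*

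**Proof.** We first treat the phase as a free variable. Put
$$\Psi(\theta,s)=m^{-1/2}\Big(\sum_i\varphi(s+j\alpha-i)\,\langle\xi_i,e(\theta+j\alpha\omega)\rangle\Big)_{0\le j<m}.$$
Then $\gamma_{g_\xi}(s)=\Psi(s\omega,s)$. The map $\Psi$ is $L$-Lipschitz with $L$ depending only on $k$. No constant in Steps 1–3 depends on $Q$.

*Step 1: mean square distances.* Let $p=(\theta,s)$ and $p'=(\theta',s')$. We claim that
$$\mathbb E\|\Psi(p)-\Psi(p')\|^2\ge c_1^2\min\{1,\mathrm{dist}(p,p')\}^2\tag{5}$$
in each of the following situations:

- under $\Xi_0$, for $s,s'\in[0,S]$;
- under $\Xi_u$, for $|s-u/2|\le1$ and $s'\in[0,S]$;
- under $\Xi_{\rm loc}$, for $|s|\le1$ and $s'\in\mathbb R$.

Fix $j$. Put $a=(\varphi(s+j\alpha-i))_i$ and $e=e(\theta+j\alpha\omega)$, and define $a',e'$ from $p'$ in the same way. Under $\Xi_0$, coordinate $j$ of $\sqrt m(\Psi(p)-\Psi(p'))$ has standard deviation $v=\|a\otimes e-a'\otimes e'\|$.

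The first entries of $e$ and $e'$ equal $1$, so $v\ge\|a-a'\|$. If $|s-s'|>2$, then $a$ and $a'$ have disjoint supports and $\|a-a'\|\ge1$. Otherwise the identity
$$s-s'=\sum_i(i-s-j\alpha)(a_i-a_i')$$
has at most four nonzero terms, each with $|i-s-j\alpha|\le3$. This gives $|s-s'|\le6\|a-a'\|$. Moreover,
$$\|a\|\,\|e-e'\|\le v+\sqrt k\,\|a-a'\|\le(1+\sqrt k)\,v,$$
while $\|a\|^2\ge1/2$ and $\|e-e'\|\ge\frac2\pi\mathrm{dist}(\theta,\theta')$. Hence $v\ge c\min\{1,\mathrm{dist}(p,p')\}$, which proves (5) under $\Xi_0$.

Under $\Xi_u$, the same computation holds for every $j$ such that the indices active at $s+j\alpha$ or $s'+j\alpha$ lie in pairwise different classes. If $|s-s'|\le u-2$, this is true for all $j$. Otherwise $s'\ge3u/2-3$, because $s'\ge0$. Every index above $(m-1)\alpha+u+4$ forms a class by itself. So the condition holds whenever $(m-1-j)\alpha\le u/4$. Since $m\alpha\le2n$ and $u\ge(1-\beta)n/2$, at least $(1-\beta)m/16$ values of $j$ qualify. This proves (5) under $\Xi_u$.

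Under $\Xi_{\rm loc}$, if $|s-s'|\le2$, all active indices lie in $A$ and the computation is unchanged. If $|s-s'|>2$, the $j$-th coordinates of $\sqrt m\,\Psi(p)$ and $\sqrt m\,\Psi(p')$ are independent, and the first has variance at least $1/2$. This completes the proof of (5).

Take $b$ and $d$ from Lemma B.1 for these values of $L$ and $c_1$.

*Step 2: concentration.* For arbitrary real coefficients, Jensen's inequality gives
$$\|\Psi(p)\|^2\le\frac km\sum_{j,i}\varphi(s+j\alpha-i)\|\xi_i\|^2\le\frac{3k}{\bar m}\sum_i\|\xi_i\|^2 .$$
Under each law we can therefore write $\Psi(p)-\Psi(p')=H\eta$, where $\eta$ is a vector of independent signs and $\|H\|_{\rm op}^2\le12kq/\bar m$. By [20, Theorem 2.1],
$$\mathbb P\big(\big|\|H\eta\|-\|H\|_F\big|>t\big)\le2\exp(-ct^2/\|H\|_{\rm op}^2).$$
Thus, for each pair covered by (5), inequality (3) holds with $b/2$ in place of $b$, except with probability $2e^{-c\bar m}$. Both sides of (3) are Lipschitz in $(p,p')$. To obtain (3) for all pairs, it suffices to have this stronger inequality on a net of small constant mesh.

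*Step 3: the landscape of the image of $\Psi$.* In part (i) the net has at most $Cn^2$ pairs, so the failure probability is at most $0.1$ when $C_0$ is large. Under $\Xi_0$, Lemma B.1(i) then applies. Under $\Xi_u$ we have $\Psi(\cdot,0)=\Psi(\cdot,u)$, and Lemma B.1(ii) applies with $s_0=u/2$.

In part (ii), let $E=\bigcup_{|j|<m}[j\alpha-5,j\alpha+5]$. This set is covered by $C\bar m$ unit intervals, and $\Psi(\cdot,s')=0$ whenever $s'$ is not in its interior. The boundary points of $E$ satisfy $|s'|\ge5$, so (3) at one of them implies (3) for every $s'\notin E$. A net of $C\bar m$ pairs therefore suffices. The failure probability $C\bar me^{-c\bar m}$ is less than $1$ for all $\bar m\ge m_0$, if $m_0$ is large. Fix a successful $\xi$. Lemma B.1(ii) applies with $s_0=0$ and with $s_\pm$ the endpoints of the component of $E$ that contains $0$.

*Step 4: return to the curve.* The map $s\mapsto s\omega\in\mathbb T^{k-1}$ has period $2\pi/Q$, and its image is $C/Q$-dense. To see the density, match the coordinates of a given point one at a time. Matching coordinate $i$ moves $s$ by at most $2\pi Q^{-i}$, and so disturbs the earlier coordinates by at most $2\pi/Q$. Hence, for each interval $J$ used above,
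$$d_H\big(\gamma_{g_\xi}(J),\ \Psi(\mathbb T^{k-1}\times J)\big)\le CL/Q.$$
Choose $Q$ to make this at most $b/4$, and apply (F1). ∎

### B.3 Few delays

The remaining example also works when the degree $k$ exceeds the embedding dimension.

**Lemma B.3.** *Suppose that $2\le m<m_0$ and $\alpha>1$. There is a function $g$ supported on $[0,1]\cup[\alpha,\alpha+1]$, with supremum and Lipschitz constant at most $C$, that has the following property. For every compact interval $J\supset[0,1]$, the landscape of $\gamma_g(J)$ is at least $(1-a_k)/2$ at $(1+a_k)/2$, where $a_k=\cos\frac{\pi}{2k+2}$.*

**Proof.** Let $p_0,\dots,p_{2k+1}$ be the consecutive vertices of a regular polygon on the unit circle, and let $o=(k+4,k+4)$. Call $\{o+tp_i:1\le t\le k+3\}$ the spoke of $p_i$. Choose a Lipschitz path $(g_1,g_2):[0,1]\to\mathbb R^2$ that starts and ends at the origin, and whose image meets the closed disc of radius $k+3$ about $o$ exactly in the spokes. Extend it by zero, and put
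$$g(s)=\sqrt m\,\big(g_1(s)+g_2(s-\alpha)\big).$$
For $s\in[0,1]$ we have $\gamma_g(s)=(g_1(s),g_2(s),0,\dots,0)$. For every other $s$, one of the first two coordinates of $\gamma_g(s)$ vanishes. Thus $\mathbb Y=\gamma_g(J)$ meets the closed ball of radius $k+3$ about $(o,0,\dots,0)$ exactly in the spokes.

Label the points of $\mathbb Y$ outside this ball by $p_0$. Label the spoke of $p_i$ by $p_i$, with one exception: on the spoke of $-p_0$, points at radius greater than $k+1$ receive the label $p_1$.

Points with opposite labels are at distance at least $2$. This is clear for opposite spokes. Points labelled $-p_0$ have radius at most $k+1$, so they are at distance more than $2$ from points outside the ball. The exceptional points are at distance at least $(k+1)\sin\frac\pi{k+1}\ge2$ from every other spoke.

The labelling is therefore a simplicial map from $R_{\mathbb Y}(1)$ to the complex $\Sigma$ of subsets of $\{p_i\}$ that contain no opposite pair. This complex is the boundary of a cross-polytope, a $k$-sphere. For $a\in(a_k,1)$, the inner endpoints of the spokes span a copy of $\Sigma$ in $R_{\mathbb Y}(a)$, on which the labelling is the identity. So $H_k(R_{\mathbb Y}(a))\to H_k(R_{\mathbb Y}(1))$ is nonzero, and (F2) finishes the proof. ∎

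## C Proofs of Section 5

Since $1/m_{N\rho}=\max\{1/m,\rho/w\}$, definition (2) says that
$$N\rho^3\le\max\Big\{\frac{\Lambda}{m_{N\rho}},\ \Big(\frac{\Lambda}{m_{N\rho}}\Big)^{1/2},\ \frac1{K^2}\Big\}\quad\text{for }0<\rho\le r,\text{ with equality at }\rho=r.\tag{6}$$
We have $w\le2$, $Nw\ge2$ and $m_{Nr_*}\ge1$. It follows that
$$r\ge N^{-2/5},\qquad 2/N\le r_*\le(\Lambda/N)^{1/3}.\tag{7}$$

### C.1 Proof of Proposition 5.1

The curve $\mathbb X_f$ is within Hausdorff distance $w$ of the segment $\{m^{-1/2}f(t)(1,\dots,1):t\in I\}$. By (F1) and (F3), the empty diagram has error at most $w$. We may therefore assume that $r<w$.

Run Algorithm 1 with floor $r$ and $h=\lfloor Nr\rfloor$. By (7), $Nr/2\le h=o(N)$, so the blocks exist. The equality in (6) gives
$$\frac{\Lambda}{hm_h}\le2r^2,\qquad\frac1h\Big(\frac\Lambda{m_h}\Big)^{1/2}\le2r^2,\qquad\frac1h\le2K^2r^2.\tag{8}$$

*Accuracy.* Let $t_B=\min B$. For a pair of blocks, put $a=\gamma_f(t_B)-\gamma_f(t_{B'})$ and $\delta=\|a\|$. Write $\Delta^p=a^p+\zeta^p$, where $a^p=\mathbb E\Delta^p$. The Lipschitz condition gives $\|a^p-a\|\le4r$. The centered Gaussian vectors $\zeta^0$ and $\zeta^1$ use samples of different parities, so they are independent.

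The matrix of $x\mapsto Y_B^p$ is nonnegative and has squared Frobenius norm $1/h$. Its row sums are $m^{-1/2}$, and by (1) its column sums are at most $3\sqrt m/(hm_h)$. Its squared operator norm is thus at most $3/(hm_h)$. So the covariance of $\zeta^p$ has trace at most $C/h$ and operator norm at most $C/(hm_h)$.

Apply Gaussian concentration and a union bound, conditioning on $\zeta^1$ for the last inequality below. By (8), with probability at least $1-CN^{-2}$, all pairs of blocks satisfy
$$\|\zeta^p\|\le C(h^{-1/2}+r),\qquad|\langle a^p,\zeta^{1-p}\rangle|\le C(\delta+r)r,$$
$$|\langle\zeta^0,\zeta^1\rangle|\le C\|\zeta^1\|\Big(\frac\Lambda{hm_h}\Big)^{1/2}\le Cr^2 .$$
On this event there is a constant $C_1$ such that
$$v_-\le V_0\quad\text{and}\quad|v_+-\delta|\le V_0,\qquad\text{where }V_0=C_1(h^{-1/2}+r).$$
We also have
$$|v_+^2-v_-^2-\delta^2|=|\langle\Delta^0,\Delta^1\rangle-\delta^2|\le C(\delta+r)r .$$
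Take $V=V_0$. Then $|\hat\delta^2-\delta^2|\le C(\delta+r)r$. Since $\hat\delta+\delta\ge r+\delta$, we obtain $|\hat\delta-\delta|\le Cr$.

Off this event, $|\hat\delta-\delta|\le C(1+\max_j|z_j|)$ for all pairs. By the Cauchy–Schwarz inequality, this contributes at most $C\sqrt\Lambda/N\le Cr$ to the expected maximum error.

The points $\gamma_f(t_B)$ are within Hausdorff distance $2r$ of $\mathbb X_f$, and repeated points do not affect Rips homology. By (F1), $\mathbb E\,d_B(\hat D,D_f)\le Cr$.

*Stability.* Each vector $\frac12(Y^0_B\pm Y^1_B)$ is an average of scaled windows, with the signs of some coordinates changed. Hence $v_+$ and $v_-$ are $2$-Lipschitz for $\|\cdot\|_{\rm win}$. Since $\hat\delta\ge r$ and $v_+\le\hat\delta+V$, the function $\hat\delta$ is $(1+V/r)$-Lipschitz in $v_+$ and $(V/r)$-Lipschitz in $v_-$. By (F1), Algorithm 1 is $(1+2V/r)$-stable.

By (8), $V_0\le3C_1Kr$. The estimator above is therefore $C_2K$-stable, where $C_2=1+6C_1$. If $K\ge C_2$, carry out the whole construction with $K/C_2$ in place of $K$. This increases $r_*$ by at most a constant factor. If $1\le K<C_2$, take $V=0$ instead. The estimator is then $1$-stable, and on the event above $|\hat\delta-\delta|\le r+V_0\le Cr$. ∎

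### C.2 Proof of Proposition 5.2

**Reduction to two priors.** Suppose that $\Pi_0,\Pi_1$ are priors on $\mathcal F$, and that for some numbers $a_*,\ell$ and $\varepsilon>0$,
$$\Pi_0\big(\lambda_f(a_*)\le\ell\big)\ge0.9,\qquad\Pi_1\big(\lambda_f(a_*)\ge\ell+\varepsilon\big)\ge0.9.\tag{9}$$
Let $P_0,P_1$ be the resulting laws of the data. If an estimator has risk at most $\varepsilon/40$, Markov's inequality gives
$$P_0\big(\hat\lambda(a_*)\le\ell+\varepsilon/4\big)\ge0.8,\qquad P_1\big(\hat\lambda(a_*)\ge\ell+3\varepsilon/4\big)\ge0.8 .$$
Under any coupling $(x^0,x^1)$ of $P_0$ and $P_1$, the two estimates then differ by at least $\varepsilon/2$ with probability at least $0.6$. Hence the risk of a $K$-stable estimator exceeds $\varepsilon/40$ in either of two situations:

- **(a)** $\chi^2(P_1\|P_0)\le1$, so that the total variation distance is at most $1/2$;
- **(b)** some coupling has $K\|x^1-x^0\|_{\rm win}<\varepsilon/2$ with probability at least $1/2$.

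**Scales.** Put
$$h=Nr_*/m_0,\qquad n=N/h,\qquad\alpha=\tau/h,\qquad\rho=\kappa h/N,$$
where $\kappa$ is a small constant chosen last. No other constant below depends on $\kappa$. In the notation of Appendix B, $\bar m=m_h$. Also $m\alpha\ge m_0$, because $r_*\le w$, and $N^{1/4}\le n\le m_0N$ by (7).

Our signals have the form $f(t)=\rho\,g(t/h)$, where $g$ is $C$-Lipschitz. They lie in $\mathcal F$ when $\kappa$ is small, and $\mathbb X_f=\rho\,\gamma_g([0,S])$. In each case below, (9) holds with $\varepsilon=c\rho$. As $\rho=\kappa r_*/m_0$, it then suffices to verify (a) or (b).

We have $2h+1\le3Nr_*$ and $\bar m\le m_0m_{Nr_*}$. Applying (6) at $r_*$ gives
$$\rho^2(2h+1)\le C\kappa^2\max\{\Lambda/\bar m,\ (\Lambda/\bar m)^{1/2},\ K^{-2}\}.\tag{10}$$

**Case 1: $\bar m<C_0\log n$ (a pattern at an unknown position).** If $m\ge m_0$, then $\bar m\ge m_0$, and we take $g$ from Lemma B.2(ii). If $m<m_0$, then $\alpha>1$, and we take $g$ from Lemma B.3. In both cases the support of $g$ is covered by $C\bar m$ unit intervals.

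Each integer translate of this support meets at most $C\bar m^2$ others. So there are at least $N^{1/5}$ integers $u\in[S/3,2S/3]$ for which the signals $f_u(t)=\rho g(t/h-u)$ have disjoint supports. Let $\Pi_1$ be uniform on these signals, and let $\Pi_0$ be concentrated at $f=0$. The two lemmas give (9).

By (10),
$$\sum_jf_u(j)^2\le C\rho^2(2h+1)\bar m\le C\kappa^2\Lambda.$$
The mean vectors are orthogonal, so
$$\chi^2(P_1\|P_0)\le N^{-1/5}\exp(C\kappa^2\Lambda/\sigma^2)\le1$$
for small $\kappa$. This is (a).

**A sequence model for $\bar m\ge C_0\log n$.** Define the linear map $\Phi$ by $(\Phi y)_j=g_y(j/h)$, $0\le j\le N$. Jensen's inequality gives
$$(\Phi y)_j^2\le k\sum_i\varphi(j/h-i)\,\|y_i\|^2,\tag{11}$$
and hence $\|\Phi\|_{\rm op}^2\le k(2h+1)$. Put $\mu=\rho\sqrt{k(2h+1)}/\sigma$. The data for the signal $\rho g_\xi(\cdot/h)$ can be generated as
$$y=\mu\xi+z',\qquad x=(\rho/\mu)\,\Phi y+z''.\tag{12}$$
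Here $z'$ is standard normal, and $z''$ is an independent centered Gaussian vector with covariance $\sigma^2\mathrm{Id}-(\rho/\mu)^2\Phi\Phi^\top\succeq0$.

Since $\bar m\ge c\Lambda$, (10) shows that either $\bar m\mu^4\le C\kappa^4\Lambda$ or $K\mu\le C\kappa$. In both cases $\mu\le C\kappa$.

**Case 2: $\bar m\ge C_0\log n$ and $\bar m\mu^4\le C\kappa^4\Lambda$ (a recurrence at an unknown lag).** If $\bar m\ge\Lambda^2$, let $\mathcal U'=\mathcal U$. Otherwise choose a maximal set $\mathcal U'\subset\mathcal U$ such that $A$ and the sets $A+u$, $u\in\mathcal U'$, are pairwise disjoint. Each translate of $A$ meets at most $|A|^2$ others, so in both situations $|\mathcal U'|\ge N^{1/5}$.

Under $\Pi_0$, draw $\xi$ from $\Xi_0$. Under $\Pi_1$, draw $u$ uniformly from $\mathcal U'$, and then draw $\xi$ from $\Xi_u$. Lemma B.2(i) gives (9) with $\varepsilon=b\rho/2$. By (12) and the data processing inequality, it suffices to bound the $\chi^2$ divergence between the two laws of $y$.

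The edges $\{i,i+u\}$, $i\in A$, form a forest. The density of $\Xi_u$ with respect to $\Xi_0$ is therefore
$$\prod_{p=1}^{2k-1}\prod_{i\in A}(1+\xi_{i,p}\xi_{i+u,p})=\prod_{p=1}^{2k-1}\ \sum_{F\in\mathcal E_u}\ \prod_{i\in F}\xi_{i,p},$$
where $\mathcal E_u$ is the family of index sets that meet every $u$-class in an even number of elements.

Under $\Pi_0$ and given $y$, the entries of $\xi$ are independent with means $T_{i,p}=\tanh(\mu y_{i,p})$. The likelihood ratio $Z_u$ of $y$ at lag $u$ is thus the last expression with $T_{i,p}$ in place of $\xi_{i,p}$. Under $\Pi_0$ the $T_{i,p}$ are independent and centered, with a common variance $\nu\le\mu^2(1+\mu^2)\le2\mu^2$. Hence
$$\mathbb E_0Z_uZ_{u'}=\Big(\sum_{F\in\mathcal E_u\cap\mathcal E_{u'}}\nu^{|F|}\Big)^{2k-1}.\tag{13}$$

For $u=u'$, the sum factors over the classes. At most $|A|$ classes have more than one element, and each of them contributes a factor at most $\cosh(q\nu)$. So
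$$\mathbb E_0Z_u^2\le\exp(C\bar m\mu^4)\le N^{C\kappa^4}.$$

Now let $u<u'$. Suppose first that $\bar m<\Lambda^2$. A nonempty $F\in\mathcal E_u$ contains an element of $A+u$, and this element forms a $u'$-class by itself. So $F\notin\mathcal E_{u'}$, and (13) equals $1$.

Suppose next that $\bar m\ge\Lambda^2$. Given $F\in\mathcal E_u\cap\mathcal E_{u'}$, pair its elements within $u$-classes, and pair them again within $u'$-classes. The two pairings share no pair. Otherwise $au=a'u'$ for some integers $1\le a'<a\le q$, which gives $u'/u\ge1+1/q$ and contradicts the definition of $\mathcal U$. Thus $F$ is a disjoint union of alternating cycles, each of length at least four. There are at most $2|A|q^j$ possible cycles of length $j$. For small $\kappa$ we have $q\nu\le1/2$, and so
$$\sum_{F\in\mathcal E_u\cap\mathcal E_{u'}}\nu^{|F|}\le\exp\Big(2|A|\sum_{j\ge4}(q\nu)^j\Big)\le\exp(C\bar m\mu^8)\le\exp(C\kappa^8\Lambda^2/\bar m).$$
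Hence (13) is at most $3/2$ when $\kappa$ is small.

Averaging over $u$ and $u'$ gives $\chi^2(P_1\|P_0)\le N^{C\kappa^4-1/5}+1/2\le1$. This is (a).

**Case 3: $\bar m\ge C_0\log n$ and $K\mu\le C\kappa$ (the stability constraint).** Let $\Pi_0$ be concentrated at $\xi=0$, and let $\Pi_1$ be given by $\Xi_u$ for one fixed $u\in\mathcal U$. Lemma B.2(i) gives (9) with $\varepsilon=(d/2-b/4)\rho$.

We first construct a scalar coupling. Let $Z$ be standard normal, and let $Y$ have law $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$, where $a^2\le1/2$. The ratio of the density of $Y$ to that of $Z$ is proportional to $\cosh(at)$, which increases in $|t|$. Its ratio to the density of $Z/\sqrt{1-a^2}$ is proportional to $\cosh(at)e^{-a^2t^2/2}$, which decreases in $|t|$. So $|Y|$ lies stochastically between $|Z|$ and $|Z|/\sqrt{1-a^2}$. Coupling the absolute values monotonically and using a common sign, we get
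$$|Y-Z|\le\big((1-a^2)^{-1/2}-1\big)|Z|\le a^2|Z|.\tag{14}$$

For each $u$-class $\mathcal C$ and each $p$, consider the component $|\mathcal C|^{-1/2}\sum_{i\in\mathcal C}y_{i,p}$. It has the law of $Z$ under $\Pi_0$, and the law of $Y$ with $a=\mu|\mathcal C|^{1/2}$ under $\Pi_1$. Under either prior, these components are independent of one another and of the orthogonal part of $y$. That part has the same law under both priors.

Apply (14) independently to each component, and use the same orthogonal part and the same $z''$. This gives a coupling in which
$$|y^1_{i,p}-y^0_{i,p}|\le q\mu^2|Z_{\mathcal C,p}|\qquad(i\in\mathcal C),$$
where the $Z_{\mathcal C,p}$ are independent standard normal variables. By (11) and (12), for each $t\in I\cap\mathbb Z$,
$$\frac1m\sum_{j=0}^{m-1}(x^1-x^0)^2_{t+j\tau}\le C\rho^2\mu^2\sum_{\mathcal C,p}\pi_{\mathcal C}Z_{\mathcal C,p}^2,\qquad\pi_{\mathcal C}=\frac1m\sum_{j=0}^{m-1}\sum_{i\in\mathcal C}\varphi(t/h+j\alpha-i).$$
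The weights $\pi_{\mathcal C}$ sum to one, and by (1) each is at most $3q/\bar m\le C/\Lambda$. By Gaussian concentration, the weighted sum is at most $C$ with probability at least $1-N^{-2}$. A union bound over $t$ shows that, with probability at least $1/2$,
$$K\|x^1-x^0\|_{\rm win}\le CK\mu\rho\le C\kappa\rho<\varepsilon/2$$
for small $\kappa$. This is (b).

Finally, $\max|Z_{\mathcal C,p}|\le C\sqrt\Lambda$ with probability at least $1/2$. On that event, (11) gives
$$(K/\sqrt\Lambda)\,\|x^1-x^0\|_\infty\le CK\mu\rho<\varepsilon/2 .$$
Cases 1 and 2 did not use stability, so this proves the statement about the supremum norm as well. ∎

Theorem 3 follows from the two propositions, because the landscape of a $K$-stable diagram estimator is $K$-stable and has no larger error. Corollary 5.1 follows by comparing the terms of (2). For its last assertion, take $K$ of order $\sqrt\Lambda$ in Proposition 5.2.

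### C.3 Proof of Remark 2

In the setting of Corollary 5.1 we have $n\le m_0N^{2/5}$ and $\bar m=\min\{m,wn\}\ge C_0\log n$. So only Cases 2 and 3 occur, and in both $\varepsilon\ge b\rho/2$.

Extend each signal evenly and $2N$-periodically, and convolve it with a Jackson kernel. This kernel is a probability density on $\mathbb R/2N\mathbb Z$. It is a trigonometric polynomial of degree at most $n'$, and its first absolute moment is at most $CN/n'$. The new signal lies in $\mathcal F$, and it differs from the old one by at most $C\rho n/n'$. For $n'=\lceil C'n\rceil$ this is at most $b\rho/8$, so (9) still holds with $\varepsilon$ halved. The windows of the new signal lie in a subspace of dimension at most $2n'+1\le CN^{2/5}$.

The rest of Cases 2 and 3 used only the linearity of $\Phi$, inequality (11), and three properties of the weights $\varphi(\cdot/h-i)$. They form a partition of unity. Each has sum $O(h+1)$ over the samples. Each has sum $O(m/\bar m)$ over a window. These properties hold for every translate of the periodically extended weights, and hence for their convolutions with the kernel. By Jensen's inequality, (11) holds with the convolved weights. The proof therefore goes through after multiplying $\mu$ by a constant. ∎
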